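# When Does Stochastic Gradient Descent Have an Exact Flow for Least Squares?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when mini-batch stochastic gradient descent, applied to least squares with $n$ samples and $p$ features, has an *exact flow*: a stochastic differential equation with precisely the same means and covariances at every iteration, from every starting point. The answer changes at $n=2p$. For almost every data set with $n>2p$, an explicit exact flow exists at all small step sizes. For Gaussian data with $n/p$ bounded away from 2 from above, it exists up to a constant multiple of the usual step size, whatever the feature covariance. For almost every data set with $2\le n<2p$, there is no exact flow at any step size $\epsilon$, even allowing Lipschitz constants as large as $1/(5\epsilon)$. Finally, although the algorithm is a linear recursion, its exact flows must be nonlinear for high-dimensional Gaussian data with $n$ proportional to $p$. The reason is a gap between nonnegative polynomials and sums of squares.

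## 1 Introduction

Stochastic gradient descent (SGD) is often analyzed through a stochastic differential equation, which brings Itô calculus to bear on a discrete algorithm. For least squares, Ali, Dobriban and Tibshirani (2020) studied one such equation, *stochastic gradient flow*, and bounded its risk in terms of that of ridge regression.

Their justification for the model is that its Euler discretization has the same first two moments as SGD. This is the relevant property, since risks under squared error depend on nothing else. The flow itself does not have these moments, however, so its risk is not the risk of the algorithm.

For gradient descent on least squares, the analogous defect disappears once the drift is corrected by a matrix logarithm. Can the noise be corrected too, so that a diffusion has exactly the moments of SGD?

In this paper, we show that the answer depends on the shape of the data matrix. One might expect any transition to occur at the interpolation threshold $n=p$. It occurs at twice that sample size.

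**Summary of Contributions.** Our results are the following.

- We construct an exact flow whenever $\epsilon\max_i\|x_i\|_2^2\le\omega/10$, where $\omega$ measures the nondegeneracy of the gradient noise. Neither the dimension nor the condition number enters otherwise. This also gives two-sided bounds on the covariance of SGD along its entire path.
- We show that, for generic data and small step sizes, a regular exact flow exists if $n>2p$ and does not exist if $2\le n<2p$. The negative result allows nonlinear coefficients with arbitrary dependence on the data.
- We show that an exact flow with affine coefficients exists for generic data with $n>p(p+3)/2$ and small step sizes. For Gaussian data with $2p\le n=O(p)$, with high probability none exists at any step size.

**Outline.** Section 2 defines exact flows, and Section 3 constructs them. Section 4 establishes the threshold. Section 5 treats linear flows, and Section 6 lists what remains open. The longer lemma proofs are in the supplement.

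**Related Work.** *Stochastic Differential Equations.* Most work bounds the error of a diffusion model, either for small step sizes (Li, Tai and E, 2019; Perko, 2025) or in high dimensions (Paquette et al., 2022). Ignashin et al. (2026) and Schmid and Murray (2026) study finite step size effects. Schertzer and Pillaud-Vivien (2024) analyze stochastic gradient flow for least squares, using the linear representation recalled below.

*Exact Models.* Our drift is the principal flow of Rosca et al. (2023). The closest work to ours is Li, Shen, Zhang and He (2024), who treat quadratic objectives with additive Gaussian noise of constant covariance. They recover the iterates exactly under conditions on the step size or the covariance. They also give a rank-deficient example that no Ornstein–Uhlenbeck process matches. We treat the actual, state-dependent noise of mini-batching, and our obstruction applies to nonlinear equations. Testing a logarithm for positivity is the classical approach to embedding Markov chains and quantum channels (Kingman, 1962; Wolf et al., 2008).

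*Phase Retrieval and Sums of Squares.* The count behind the number $2p$ is that of the complement property in phase retrieval (Balan et al., 2006; Bandeira et al., 2014). To our recollection, Schertzer and Pillaud-Vivien also use $n\ge 2p$ to make the noise nondegenerate. Nonnegative biquadratic forms need not be sums of squares (Choi, 1975), and Larsson and Pulido (2017) connected this distinction to representations of polynomial diffusions. Our Lemma 5 constructs a degree-four pseudo-expectation; see Kunisky (2020) and Hsieh and Kothari (2021) for related constructions.

## 2 Preliminaries

### 2.1 Least Squares, Stochastic Gradient Descent, and Flows

Fix $y\in\mathbb R^n$ and a nonzero $X\in\mathbb R^{n\times p}$ with rows $x_i$. Write $r(\beta)=y-X\beta$, $\hat\Sigma=X^TX/n$, and $R=\max_i\|x_i\|_2$. SGD with step size $\epsilon>0$ is

$$\beta^{(k)}=\beta^{(k-1)}+\frac{\epsilon}{m}\sum_{i\in\mathcal I_k}r_i(\beta^{(k-1)})\,x_i,$$

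where each mini-batch $\mathcal I_k$ consists of $m$ independent uniform draws from $\{1,\ldots,n\}$. A step with mini-batch $\mathcal I$ is an affine map with linear part $A_{\mathcal I}=I-(\epsilon/m)\sum_{i\in\mathcal I}x_ix_i^T$.

Let $P=I-\mathbf 1\mathbf 1^T/n$, let $\circ$ be the entrywise product, and put $\mathcal V(M)=P\circ M$. The covariance of one stochastic gradient is

$$S(\beta)=\frac1nX^T\mathcal V(rr^T)X,\qquad r=r(\beta),$$

so that $u^TS(\beta)u=\|P(Xu\circ r)\|_2^2/n$. One step of SGD has covariance $(\epsilon^2/m)S(\beta)$.

A *flow* is a time-homogeneous equation

$$d\beta(t)=b(\beta(t))\,dt+\sqrt{\epsilon/m}\;F(\beta(t))\,dW(t),\tag{1}$$

where $W$ is a Brownian motion of any finite dimension and $b,F$ are globally Lipschitz. The coefficients may depend on $X,y,\epsilon,m$ in any way. We call a flow

- *exact* if, from every starting point, $\beta(\epsilon)$ and $\beta^{(1)}$ have the same mean and covariance;
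- *regular* if $b$ and $F$ are $1/(5\epsilon)$-Lipschitz, using the Frobenius norm for $F$;
- *linear* if $b$ and $F$ are affine.

Stochastic gradient flow has $b=X^Tr/n$ and $FF^T=S$. It may be written as a linear flow with $F=n^{-1/2}X^T\mathrm{diag}(r)P$. Its Lipschitz constants are then at most $R^2$, so it is regular when $\epsilon R^2\le1/5$. Regularity is a weak requirement, since the permitted Lipschitz constants diverge as $\epsilon\to0$.

### 2.2 Basic Properties of Exact Flows

**Lemma 1.** *Start an exact flow and SGD at the same point. Then the sequences $(\beta(k\epsilon))_{k\ge0}$ and $(\beta^{(k)})_{k\ge0}$ have the same means, covariances and cross-covariances.*

*Proof.* The transition operator of SGD preserves polynomials of degree at most one, and those of degree at most two. On these it agrees with the time-$\epsilon$ transition operator of the flow. Apply the Markov property repeatedly. ∎

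**Remark 1.** Conditionally on the data, an exact flow therefore has the same expected estimation and prediction errors as SGD, and the same expected squared distance to every ridge estimate. The same holds for weighted averages of the iterates.

## 3 Constructing an Exact Flow

### 3.1 A Measure of Nondegeneracy and Notation

Define

$$\omega=\min\Big\{1,\ \min_{a,r}\sqrt n\,\|P(a\circ r)\|_2\Big\},$$

where $a$ ranges over unit vectors in $\mathrm{col}(X)$, and $r$ over unit vectors in $\mathrm{col}([X\ y])$. This quantity is unchanged by invertible linear transformations of the features.

Let $K=\epsilon XX^T/n$, and define the following operators on $n\times n$ matrices:

$$\mathcal T_0(M)=(I-K)M(I-K),\qquad \mathcal K(M)=\frac nmKMK,\qquad \mathcal T=\mathcal T_0+\mathcal K\mathcal V.$$

After one step of SGD from residual $r$, the new residual has mean $(I-K)r$ and second moment $\mathcal T(rr^T)$. Put

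$$\mathcal V^*=\int_0^1\big((1-s)\mathrm{Id}+s\mathcal T_0\big)^{-1}\,\mathcal V\,\big((1-s)\mathrm{Id}+s\mathcal T\big)^{-1}ds.$$

With $\psi(z)=-\log(1-z)/z$ and $\psi(0)=1$, our candidate drift and covariance are

$$b^*(\beta)=\frac1n\psi(\epsilon\hat\Sigma)X^Tr,\qquad S^*(\beta)=\frac1nX^T\mathcal V^*(rr^T)X.$$

All the operators above commute with transposition, so $S^*$ is symmetric.

### 3.2 Existence

The difficulty is that $S^*$ need not be positive semidefinite. The following lemma controls it in relative terms.

**Lemma 2.** *Suppose $\omega>0$ and $\tau:=\epsilon R^2/\omega\le1/10$. Then $\mathcal V^*$ is well defined, the power series for $\log\mathcal T$ and $\log\mathcal T_0$ converge, and $\log\mathcal T=\log\mathcal T_0+\mathcal K\mathcal V^*$. Moreover, for every $\beta$,*

$$(1-7\tau)S(\beta)\preceq S^*(\beta)\preceq(1+7\tau)S(\beta).\tag{2}$$

We also recall two published facts.

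- A real $p\times p$ matrix polynomial $S_0+tS_1+t^2S_2$ that is positive semidefinite for all real $t$ factors as $(F_0+tF_1)(F_0+tF_1)^T$, with $F_0,F_1$ real and rectangular (Calderón, 1973).
- For matrices of the same size, $\|(AA^T)^{1/2}-(BB^T)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F$ (Araki and Yamagami, 1981).

**Theorem 1.** *Fix $X$, $y$ and $m$. If $\epsilon R^2\le\omega/10$, then $b=b^*$ and $F=(S^*)^{1/2}$ define a regular exact flow.*

*Proof.* By (2), $F$ is well defined. Factor $S^*(\beta+tv)$ as a polynomial in $t$, as above. Dividing (2) by $t^2$ and letting $t\to\infty$ gives

$$\|F_1\|_F^2\le\frac{1.7}{n}\sum_i\|x_i\|_2^2(x_i^Tv)^2\le1.7R^4\|v\|_2^2.$$

Hence $\|F(\beta+v)-F(\beta)\|_F\le2R^2\|v\|_2$. The linear part of $b^*$ is $\epsilon^{-1}\log(I-\epsilon\hat\Sigma)$, whose norm is also at most $2R^2$. Since $2R^2\le1/(5\epsilon)$, the flow is regular.

The residual $r(t)$ has drift $\epsilon^{-1}\log(I-K)r(t)$, so $\mathbb E\,r(\epsilon)=(I-K)r(0)$. Its diffusion matrix is $(\epsilon/m)XS^*X^T=\epsilon^{-1}\mathcal K\mathcal V^*(rr^T)$. Also, $(\log\mathcal T_0)(M)=\log(I-K)M+M\log(I-K)$. By Itô's formula, $M(t)=\mathbb E\,r(t)r(t)^T$ therefore satisfies

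$$\dot M=\epsilon^{-1}(\log\mathcal T_0+\mathcal K\mathcal V^*)M=\epsilon^{-1}(\log\mathcal T)M.$$

Thus $M(\epsilon)=\mathcal TM(0)$, and the residuals have the required moments. Both processes have increments in the row space of $X$, so both satisfy $\beta=\beta(0)+X^+(r(0)-r)$. This proves exactness. ∎

Theorem 1 lets us compare SGD directly with diffusions that use the uncorrected covariance $S$. Let $C_c(t)$ be the covariance at time $t$ of the flow with $b=b^*$ and $FF^T=cS$. This is stochastic gradient flow with corrected drift and mini-batch size $m/c$.

**Corollary 1.** *Under the conditions of Theorem 1, from any common starting point and for all $k\ge0$,*

$$C_{1-7\tau}(k\epsilon)\preceq\mathrm{Cov}(\beta^{(k)})\preceq C_{1+7\tau}(k\epsilon).$$

## 4 The Threshold at $n=2p$

Suppose that one step of SGD has no variance in some direction. The next lemma shows that this constrains the noise of an exact flow in many other directions.

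**Lemma 3.** *Suppose $r_i(\beta_*)\,x_i^Tu$ does not depend on $i$. Then every exact flow satisfies*

$$u^T(I-\epsilon x_ix_i^T)F(\beta_*)=0,\qquad i=1,\ldots,n.$$

*Proof.* Start both processes at $\beta_*$. Then $u^T\beta^{(1)}$ equals a constant $c$. The function $h(t)=\mathbb E(u^T\beta(t)-c)^2$ is nonnegative, and it is continuously differentiable by Itô's formula. Exactness gives $h(\epsilon)=0$, and therefore $h'(\epsilon)=0$.

Now condition on $\beta(s)$, and use exactness from that point. For $s\ge0$,

$$h(\epsilon+s)=\mathbb E\big(u^TA_{\mathcal I}(\beta(s)-\beta_*)\big)^2,$$

where $\mathcal I$ is an independent mini-batch. Differentiating at $s=0$ gives $0=(\epsilon/m)\,\mathbb E\|u^TA_{\mathcal I}F(\beta_*)\|_2^2$. The mini-batch $(i,\ldots,i)$ has positive probability, which proves the claim. ∎

**Theorem 2.** *Fix any $\epsilon>0$ and $m\ge1$.*

*(a) Let $2\le n\le p$. If the rows of $X$ are linearly independent and not mutually orthogonal, then there is no exact flow.*

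*(b) Let $p<n<2p$. If every $p$ rows of $X$ are linearly independent and $y\notin\mathrm{col}(X)$, then there is no regular exact flow.*

*Proof.* (a) Suppose an exact flow exists. Take $\beta$ with all residuals nonzero, and let $v$ be a column of $F(\beta)$. Lemma 3, applied to each $u\in\mathrm{null}(X)$, shows that $v$ lies in the row space of $X$.

Next take $u=X^+(1/r_1,\ldots,1/r_n)^T$, so that $r_ix_i^Tu=1$ for all $i$. Lemma 3 gives $Xv=cr$ with $c=u^Tv/\epsilon$. Hence $v=cX^+r$, and

$$c\,\epsilon=c\sum_{i,j}[(XX^T)^{-1}]_{ij}\,r_j/r_i.$$

The sum is a nonconstant rational function of $r$, because $(XX^T)^{-1}$ is not diagonal. So $c=0$ on a dense set of $\beta$, and $F\equiv0$ by continuity. But a step of SGD is random whenever $r\ne0$, a contradiction.

(b) Suppose a regular exact flow exists. Let $\beta_*$ interpolate the first $p$ observations. Since $n-p+1\le p$, none of $x_1,\ldots,x_p$ lies in the span of $x_{p+1},\ldots,x_n$. We may therefore choose $u$ with $x_i^Tu=0$ for $i>p$ and $x_i^Tu\ne0$ for $i\le p$.

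Then $r_i(\beta_*)x_i^Tu=0$ for all $i$. Lemma 3 with $i>p$ gives $u^TF(\beta_*)=0$. With $i\le p$, it then gives $x_i^TF(\beta_*)=0$. Hence $F(\beta_*)=0$.

On the other hand, SGD is noisy at $\beta_*$. The vectors $g_i=r_i(\beta_*)x_i$ are not all zero, but more than half of them are. By Cauchy–Schwarz, their mean satisfies $\|\bar g\|_2^2<(2n)^{-1}\sum_i\|g_i\|_2^2$. That is,

$$\mathrm{tr}\,S(\beta_*)>\|\bar g\|_2^2.\tag{3}$$

We show that a regular flow cannot generate this much variance in one step. Start it at $\beta_*$, and put

$$D=\sup_{t\le\epsilon}\|\beta(t)-\beta_*\|_{L^2},\qquad V=\sup_{t\le\epsilon}\|\beta(t)-\mathbb E\beta(t)\|_{L^2}.$$

Up to time $\epsilon$, the stochastic integral in (1) has $L^2$ norm at most $D/(5\sqrt m)$, by Itô's isometry and $F(\beta_*)=0$. The integral of $b(\beta(s))-b(\beta_*)$ has $L^2$ norm at most $D/5$. It follows that $D\le\epsilon\|b(\beta_*)\|_2+2D/5$, and so

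$$\epsilon\|\bar g\|_2=\|\mathbb E\beta(\epsilon)-\beta_*\|_2\ge\epsilon\|b(\beta_*)\|_2-D/5\ge2D/5.$$

For $\beta=\beta(s)$, we also have $\|b(\beta)-\mathbb Eb(\beta)\|_{L^2}\le\|b(\beta)-b(\mathbb E\beta)\|_{L^2}\le V/(5\epsilon)$. Thus $V\le V/5+D/(5\sqrt m)$, which gives

$$\sqrt m\,V\le D/4\le\tfrac58\epsilon\|\bar g\|_2.$$

Exactness requires $mV^2\ge\epsilon^2\,\mathrm{tr}\,S(\beta_*)$, contradicting (3). ∎

It remains to check that Theorem 1 applies as soon as $n$ exceeds $2p$. By *Gaussian data* we mean that the rows $(x_i,y_i)$ are i.i.d. centered Gaussian vectors with any positive definite covariance. This includes the noisy linear model with correlated Gaussian features.

**Lemma 4.** *(a) If $n>2p$, then $\omega>0$ for Lebesgue-almost every $(X,y)$.*

*(b) For each $\gamma>2$ there are $c,C>0$, depending only on $\gamma$, such that Gaussian data with $n\ge\gamma(p+1)$ satisfy $\omega\ge c$ with probability at least $1-Ce^{-n/2}$.*

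Combining Lemma 4 with Theorems 1 and 2 yields our main result.

**Theorem 3.** *For Lebesgue-almost every $(X,y)$ and every $m$, the following hold.*

- *If $n>2p$, a regular exact flow exists for all sufficiently small $\epsilon$.*
- *If $2\le n<2p$, a regular exact flow exists for no $\epsilon$.*

*Moreover, in the setting of Lemma 4(b), with probability at least $1-Ce^{-n/2}$ a regular exact flow exists for every $m$ and every $\epsilon\le c/(10R^2)$.*

**Remark 2.** Step sizes of order $1/R^2$ are the standard choice in analyses of constant step size SGD (Bach and Moulines, 2013). The constant $c$ does not depend on the dimension, the feature covariance, or the signal-to-noise ratio.

## 5 Linear vs. Nonlinear Flows

SGD is a linear recursion, and stochastic gradient flow is a linear flow. The flow of Theorem 1 can be written linearly precisely when $u^TS^*(\beta)u$, homogenized in $\beta$, is a sum of squares of bilinear forms. We now show that this holds for large samples and fails in the proportional regime.

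The failure comes from a variant of Lemma 3. For generic data with $n>2p$ there is no direction of zero variance. However, there can be a functional that behaves like one on all sums of squares.

**Lemma 5.** *Let $g_1,h_1,\ldots,g_n,h_n$ be independent standard Gaussian vectors in $\mathbb R^d$, with $n=O(d)$. Let $\mathcal U=\mathrm{span}\{g_ih_i^T\}$. With probability tending to one as $d\to\infty$, there is a linear functional $\Lambda$ on biquadratic forms in $(u,v)\in\mathbb R^d\times\mathbb R^d$ such that*

$$\Lambda\big((u^TMv)^2\big)\ge0\quad\text{for all }M\in\mathbb R^{d\times d},$$

*with equality if and only if $M\in\mathcal U$.*

**Theorem 4.** *(a) Let $n>p(p+3)/2$. For almost every $(X,y)$, there is a regular linear exact flow for every $m$ and all sufficiently small $\epsilon$.*

*(b) Consider Gaussian data with $2p\le n=O(p)$. With probability tending to one as $p\to\infty$, there is no linear exact flow, regular or not, for any $\epsilon$ and $m$.*

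*Proof.* (a) For $\theta=(v,t)\in\mathbb R^{p+1}$, let $q(u,\theta)$ be the empirical variance of the $n$ bilinear forms $(x_i^Tu)(ty_i-x_i^Tv)$. This is the homogenization of $u^TS(\beta)u$.

These forms lie in the space spanned by the $u_av_b+u_bv_a$ and the $tu_a$, which has dimension $p(p+3)/2$. Up to constants, their coordinates are the monomials $x_{ia}x_{ib}$ and $x_{ia}y_i$. Together with $1$, these monomials are linearly independent functions. So for almost all data the centered forms span the whole space. Consequently, for some $c>0$,

$$q-c\Big[\tfrac12\sum_{a,b}(u_av_b+u_bv_a)^2+t^2\|u\|_2^2\Big]$$

is a sum of squares. The bracket equals $\|u\|_2^2\|\theta\|_2^2+(u^Tv)^2$. Thus $q$ has a positive definite Gram matrix in the monomials $u_a\theta_b$, and so does every nearby biquadratic form.

Since $n>2p$, Lemma 4(a) and (2) show that $S^*\to S$ as $\epsilon\to0$. Hence $S^*=FF^T$ with $F$ affine, for small $\epsilon$. Exactness and regularity follow as in Theorem 1.

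(b) Let $\Sigma$ be the population covariance of $x_i$, and let $d=\lfloor p/2\rfloor$. Let $J_1,J_2\in\mathbb R^{p\times d}$ consist of two disjoint sets of columns of $\Sigma^{-1/2}$. Then $g_i=J_1^Tx_i$ and $h_i=J_2^Tx_i$ are independent standard Gaussian vectors. On the event of Lemma 5, define a seminorm on $p\times p$ matrices by

$$|M|_\Lambda^2=\Lambda\big((u^TJ_1^TMJ_2v)^2\big).$$

Note that $|A_{\mathcal I}-I|_\Lambda=0$ for every mini-batch.

*Step 1: constraints on the noise.* Suppose a linear exact flow exists. Write $\beta(t)=\Phi(t)\beta(0)+\zeta(t)$, where

$$d\Phi=B\Phi\,dt+\sum_kC_k\Phi\,dW_k,\qquad\Phi(0)=I.$$

Comparing leading coefficients in $\beta(0)$ shows that $\Phi(\epsilon)v$ and $A_{\mathcal I}v$ have the same first two moments, for every $v$. By the Markov property, for all $u,v\in\mathbb R^p$ and $s\ge0$,

$$\mathbb E\big(u^T(\Phi(\epsilon+s)-I)v\big)^2=\mathbb E\big(u^T(A_{\mathcal I}\Phi(s)-I)v\big)^2.$$

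This is an identity of biquadratic forms, so we may substitute $J_1u,J_2v$ and apply $\Lambda$. The smooth nonnegative function $H(t)=\mathbb E|\Phi(t)-I|_\Lambda^2$ therefore satisfies

$$H(\epsilon+s)=\mathbb E|A_{\mathcal I}(\Phi(s)-I)|_\Lambda^2.$$

It follows that $H(\epsilon)=0$, and hence $0=H'(\epsilon)=\sum_k\mathbb E|A_{\mathcal I}C_k|_\Lambda^2$.

Fix $k$, and let $\xi_i=J_2^TC_k^Tx_i$. The mini-batch $(i,\ldots,i)$ gives $J_1^TC_kJ_2-\epsilon g_i\xi_i^T\in\mathcal U$. Thus, for $i\ne j$, there are scalars $a_l$ with

$$g_i\xi_i^T-g_j\xi_j^T=\sum_la_lg_lh_l^T.$$

Multiply on the left by the projection $\pi$ onto $\{g_i,g_j\}^\perp$. For large $p$ we have $n\le d(d-2)$, so the matrices $\pi g_lh_l^T$ with $l\ne i,j$ are almost surely linearly independent. Their coefficients $a_l$ must vanish. Since $g_i,g_j$ are linearly independent, $\xi_i$ is a multiple of $h_i$. As $i$ was arbitrary, there is $\lambda\in\mathbb R^n$ with

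$$XC_kJ_2=\mathrm{diag}(\lambda)XJ_2.\tag{4}$$

*Step 2: the vector $\lambda$ is constant.* Let $z,z'$ be two columns of $XJ_2$, which are also columns of $\tilde X=X\Sigma^{-1/2}$. Consider the linear system

$$\lambda\circ z=\tilde Xw,\qquad\lambda\circ z'=\tilde Xw'$$

in the unknowns $(\lambda,w,w')$. It always has a solution with $\lambda=\mathbf 1$. Its solution space is one-dimensional exactly when some minor of the appropriate size is nonzero. This holds almost surely if it holds for one matrix $\tilde X$.

Take a Vandermonde matrix with distinct nodes $t_i$, ordered so that $z_i=1$ and $z_i'=t_i^{p-1}$. View $w,w'$ as polynomials of degree less than $p$. Then $t^{p-1}w-w'$ has degree at most $2p-2$ and has $n$ roots. It is therefore zero, so $w$ is constant, as required.

Since $X$ is almost surely injective, (4) now shows that $C_k$ acts as a scalar on $\mathrm{col}(J_2)$.

*Step 3: conclusion.* Apply Steps 1 and 2 with $J_2$ indexed by $\{1,\ldots,d\}$, $\{d,\ldots,2d-1\}$ and $\{p-d+1,\ldots,p\}$. The three events from Lemma 5 depend only on $X$. For large $p$, the index sets cover all coordinates and consecutive ones overlap. Hence every $C_k$ is a multiple of $I$.

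It follows that $\Phi(\epsilon)$ is a random scalar times $e^{\epsilon B}$, so $\mathrm{Cov}(\Phi(\epsilon)v)$ has rank at most one. But for fixed $v\ne0$, the vectors $x_ix_i^Tv$ with $i\le3$ are almost surely linearly independent. So $\mathrm{Cov}(A_{\mathcal I}v)$ has rank at least two, a contradiction. ∎

**Remark 3.** Take Gaussian data with $n/p\to\gamma\in(2,\infty)$, and let $\epsilon R^2$ be a sufficiently small constant. With high probability an exact flow exists, but $u^TS^*(\beta)u$ is a nonnegative polynomial that is not a sum of squares.

## 6 Discussion

For generic least squares problems, a regular diffusion can reproduce the first two moments of SGD when $n>2p$, and cannot when $2\le n<2p$. The negative results concern exact equality from all starting points, and leave room for accurate approximations.

We have not settled three questions. At $n=2p$, Theorem 1 applies whenever $\omega>0$, but we do not know for which data this occurs. For $p<n<2p$, we do not know whether regularity can be dropped, as it can for $n\le p$. Finally, for Gaussian data, Theorem 4 leaves a gap between $n=O(p)$ and $n>p(p+3)/2$ in which linear exact flows first appear.

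# Supplementary Material

## S.1 Proof of Lemma 2

Let $\delta=\epsilon R^2=\tau\omega\le\tau$. We have $K\succeq0$ and $K_{ii}\le\delta/n$, so $\|K\|\le\delta$. Hence, for $j\ge1$ and any unit vector $a$,

$$\max_{i,l}|(K^j)_{il}|\le\delta^j/n,\qquad\|K^ja\|_\infty\le\max_i(K^{2j})_{ii}^{1/2}\le\delta^j/\sqrt n.\tag{S.1}$$

*The logarithm.* Equip matrices with the nuclear norm $\|\cdot\|_*$, and operators with the induced norm. Bounds in this norm may be checked on rank-one matrices. Write $D_a=\mathrm{diag}(a)$, so that $\mathcal V(de^T)=D_dPD_e$. For unit vectors $d,e$, (S.1) gives

$$\|\mathcal K\mathcal V(de^T)\|_*\le n\|KD_d\|_F\|D_eK\|_F\le\delta^2.$$

Thus $\|\mathcal K\mathcal V\|\le\delta^2$. Also $\|\mathrm{Id}-\mathcal T_0\|\le2\delta+\delta^2$. So both logarithms and all the inverses in $\mathcal V^*$ are given by convergent series.

Let $\mathcal G=((1-s)\mathrm{Id}+s\mathcal T_0)^{-1}$. The formula $\log(\mathrm{Id}+\mathcal N)=\int_0^1\mathcal N(\mathrm{Id}+s\mathcal N)^{-1}ds$ and the resolvent identity give

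$$\log\mathcal T-\log\mathcal T_0=\int_0^1\mathcal G\,\mathcal K\mathcal V\,\big((1-s)\mathrm{Id}+s\mathcal T\big)^{-1}ds.$$

This equals $\mathcal K\mathcal V^*$, because $\mathcal K$ commutes with $\mathcal G$.

*Splitting the integrand.* The integrand defining $\mathcal V^*$ is

$$\mathcal G\mathcal V\mathcal G-s\,\mathcal G\,(\mathcal V\mathcal G\mathcal K\mathcal V)\,(\mathrm{Id}+s\mathcal G\mathcal K\mathcal V)^{-1}\mathcal G.\tag{S.2}$$

The Neumann series gives $\mathcal G(M)=\sum_{j,k\ge0}c_{jk}K^jMK^k$, where $c_{00}=1$ and

$$\sum_{j,k}|c_{jk}|\tau^{j+k}\le\phi:=(1-2\tau-\tau^2)^{-1}.$$

In particular, $\|\mathcal G\|\le\phi$, and $\mathcal G$ is self-adjoint for the Frobenius inner product.

Fix unit vectors $a\in\mathrm{col}(X)$ and $r\in\mathrm{col}([X\ y])$, and let $\nu=\|P(a\circ r)\|_2\ge\omega/\sqrt n$. By homogeneity, it suffices to show that $\langle aa^T,\mathcal V^*(rr^T)\rangle$ is within $7\tau\nu^2$ of $\nu^2$.

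*The first term.* Put $z_{jl}=P(K^ja\circ K^lr)$. If $j+l\ge1$, then (S.1) and $\omega\le1$ give $\|z_{jl}\|_2\le\delta^{j+l}/\sqrt n\le\tau^{j+l}\nu$. Therefore

$$\langle aa^T,\mathcal G\mathcal V\mathcal G(rr^T)\rangle=\sum_{j,k,j',k'}c_{jk}c_{j'k'}\,z_{jj'}^Tz_{kk'}$$

differs from its leading term $\nu^2$ by at most $(\phi^2-1)\nu^2$.

*The second term.* For unit vectors $b,c,d,e$ and $j,k\ge1$, (S.1) gives

$$\begin{aligned}\big|b^T\mathcal V\big(K^j\mathcal V(de^T)K^k\big)c\big|&=\big|\mathrm{tr}(PD_bK^jD_dPD_eK^kD_c)\big|\\&\le\|D_bK^jD_d\|_F\|D_eK^kD_c\|_F\le\delta^{j+k}/n^2.\end{aligned}$$

So $\mathcal V\mathcal G\mathcal K\mathcal V$, as a map from the nuclear norm to the spectral norm, has norm at most $\phi\delta^2/n\le\phi\tau^2\nu^2$. The second term of (S.2) thus contributes at most $\phi^3\tau^2\nu^2/(1-\phi\tau^2)$.

For $\tau\le1/10$, we have $\phi^2-1\le6.1\tau$ and $\phi^3\tau^2/(1-\phi\tau^2)\le0.3\tau$. Integrating over $s$ proves (2). ∎

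## S.2 Proof of Corollary 1

Let $\beta^*(t)$ be the exact flow, and let $B=-\epsilon^{-1}\log(I-\epsilon\hat\Sigma)$. The map $\mathcal S(C)=X^T\mathcal V(XCX^T)X/n$ preserves positive semidefiniteness, by the Schur product theorem. For any random $\beta$, we have $\mathbb E\,S(\beta)=S(\mathbb E\beta)+\mathcal S(\mathrm{Cov}\,\beta)$.

All the flows involved have the same mean. So $\Delta=C_c-\mathrm{Cov}\,\beta^*$ satisfies $\Delta(0)=0$ and

$$\dot\Delta=-B\Delta-\Delta B+\frac{c\epsilon}{m}\mathcal S(\Delta)+\frac\epsilon m\,\mathbb E\big[(cS-S^*)(\beta^*(t))\big].$$

The homogeneous equation preserves the positive semidefinite cone, by the Lie product formula. By (2), the last term is positive semidefinite for $c=1+7\tau$ and negative semidefinite for $c=1-7\tau$. Variation of constants and Lemma 1 finish the proof. ∎

## S.3 Proof of Lemma 4

Write $Z=[X\ y]$, with rows $z_i$.

(a) If $\omega=0$, there are unit vectors $u,\theta$ and a scalar $c$ with $(x_i^Tu)(z_i^T\theta)=c$ for all $i$. For almost every $Z$, all maximal minors of $X$ and $Z$ are nonzero. Then $Xu$ has at most $p-1$ zero entries and $Z\theta$ has at most $p$, which excludes $c=0$.

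The triples $(u,\theta,c)$ with $c\ne0$ form a manifold of dimension $2p$. The $i$th equation involves only row $i$ of $Z$, and its gradient in $z_i$ has inner product $2c\ne0$ with $z_i$. So the solutions $(Z,u,\theta,c)$ form a manifold of dimension $n(p+1)+2p-n<n(p+1)$. Its projection onto $Z$ has measure zero.

(b) We bound $\omega$ from below by letting both vectors in its definition range over $\mathrm{col}(Z)$. We may then assume that $Z$ is standard Gaussian. With probability at least $1-e^{-n/2}$ we have $\|Z\|\le3\sqrt n$, and we work on this event.

For unit vectors $u,\theta\in\mathbb R^{p+1}$, let $w=Zu\circ Z\theta$. Its mean satisfies $|\bar w|\le9$. It suffices to bound $n^{-1}\sum_i(w_i-\bar w)^2$ from below, uniformly in $u,\theta$.

Fix $1/\gamma<\alpha'<\alpha<1/2$. For $t<1$, the unit sphere has a $t$-net of size at most $(3/t)^{n/\gamma}$. Constants below depend only on $\gamma$.

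*Small means.* Suppose some unit $u$ has $|z_i^Tu|\le t$ for at least $\alpha n$ indices. The nearest net point $u'$ satisfies $\|Z(u-u')\|_2\le3t\sqrt n$. By Markov's inequality, $|z_i^Tu'|\le C_1t$ for at least $\alpha'n$ indices. A union bound shows that this has probability at most

$$(3/t)^{n/\gamma}\,2^n\,(C_1t)^{\alpha'n},$$

which is at most $e^{-n}$ for a small constant $t=t_1$.

Outside this event, every $w$ has at least $(1-2\alpha)n$ entries with $|w_i|>t_1^2$. If $|\bar w|\le t_1^2/2$, these entries satisfy $|w_i-\bar w|>t_1^2/2$.

*Large means.* For fixed $u,\theta$, use polar coordinates in a plane containing both. Given the angle, $w_i$ is almost surely a nonzero multiple of an exponential variable. Its density at $x\ne0$ is therefore at most $1/|x|$.

Suppose that $t_1^2/2\le|\bar w|\le9$, and that $|w_i-\bar w|\le t$ for at least $2\alpha n$ indices. Replace $u,\theta$ by net points, obtaining $w'$ with $\|w-w'\|_1\le18tn$. Replace $\bar w$ by a point $c'$ in a $t$-net of $\{c:t_1^2/2\le|c|\le9\}$. Then $|w_i'-c'|\le C_2t$ for at least $2\alpha'n$ indices.

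For small $t$, the density bound shows that this has probability at most

$$(20/t)\,(3/t)^{2n/\gamma}\,2^n\,(C_3t)^{2\alpha'n}.$$

For a small constant $t=t_2$, this is at most $(20/t_2)e^{-n}$.

Outside the exceptional events, every $w$ thus has at least $(1-2\alpha)n$ entries at distance at least $\min(t_1^2/2,t_2)$ from $\bar w$. This proves the claim. ∎

## S.4 Proof of Lemma 5

Normalize $g_i,h_i$ to unit length, which does not change $\mathcal U$. Equip polynomials in $(u,v)$ with the Fischer inner product $\langle f,f'\rangle=(f(\partial)f')(0)$. Identifying a bilinear form $u^TMv$ with $M$, this is the Frobenius inner product.

Put $f_i=(g_i^Tu)(h_i^Tv)$ and $G_{ij}=\langle f_i,f_j\rangle=(g_i^Tg_j)(h_i^Th_j)$. The adjoint of multiplication by $f_i$ is $\partial_i=(g_i^T\nabla_u)(h_i^T\nabla_v)$. We construct a biquadratic form $\rho$ with $\partial_i\rho=0$ for all $i$, and take $\Lambda=\langle\rho,\cdot\rangle$.

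*Random matrix estimates.* Since $n=O(d)$, standard Gaussian norm and tail bounds give

$$\kappa:=\max\Big(\Big\|\sum_ig_ig_i^T\Big\|,\Big\|\sum_ih_ih_i^T\Big\|\Big)=O_P(1),\qquad\eta:=\max_{i\ne j}\max\big(|g_i^Tg_j|,|h_i^Th_j|\big)=o_P(1).$$

We have $\mathbb E\|G-I\|_F^2\le n^2/d^2$. Counting closed walks with four, three and two distinct indices gives

$$\mathbb E\,\mathrm{tr}(G-I)^4\le n^4/d^6+2n^3/d^4+9n^2/d^4\to0.$$

Hence $\|G-I\|_F=O_P(1)$ and $\|G-I\|=o_P(1)$.

*An approximate solution.* Let $\rho_0=\frac14\big(\|u\|_2^2\|v\|_2^2-\sum_jf_j^2\big)$. For bilinear forms $w,w'$, differentiation gives

$$\langle\rho_0,ww'\rangle=\langle w,w'\rangle-\sum_j\langle f_j,w\rangle\langle f_j,w'\rangle.\tag{S.3}$$

So $e_i:=\partial_i\rho_0=-\sum_{j\ne i}G_{ij}f_j$. Since $\|e_i\|^2\le\|G\|\sum_{j\ne i}G_{ij}^2$, we have $\max_i\|e_i\|=o_P(1)$ and $\sum_i\|e_i\|^2=O_P(1)$.

*The correction.* For a bilinear form $w$, the product rule gives $\partial_i(f_jw)=\mathcal C_{ij}w+\langle f_i,w\rangle f_j$, where

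$$\mathcal C_{ij}M=G_{ij}M+(g_i^Tg_j)Mh_ih_j^T+(h_i^Th_j)g_jg_i^TM.$$

On $n$-tuples $\mathbf w=(w_1,\ldots,w_n)$ of bilinear forms, define

$$(\mathcal L\mathbf w)_i=\sum_j\mathcal C_{ij}w_j+\sum_j\langle f_j,w_i\rangle f_j.$$

(This is the Laplacian of the Koszul complex of the $f_i$.) Its diagonal blocks are self-adjoint and at least the identity. Its off-diagonal part $\mathcal L_1$ has blocks $\mathcal C_{ij}$, $i\ne j$. By Cauchy–Schwarz,

$$\Big|\sum_{i\ne j}(g_i^Tg_j)(M_i'h_j)^T(M_jh_i)\Big|\le\eta\kappa\Big(\sum_i\|M_i'\|_F^2\Big)^{1/2}\Big(\sum_j\|M_j\|_F^2\Big)^{1/2},$$

and the last term of $\mathcal C_{ij}$ is bounded in the same way. Hence $\|\mathcal L_1\|\le\|G-I\|+2\eta\kappa=o_P(1)$.

With probability tending to one, we can therefore solve $\mathcal L\mathbf w=(e_1,\ldots,e_n)$ with $\|\mathbf w\|=O_P(1)$. The $i$th block of this equation gives

$$\max_i\|w_i\|\le\max_i\|e_i\|+\|\mathcal L_1\|\|\mathbf w\|=o_P(1).$$

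Set $\rho=\rho_0-\sum_jf_jw_j$. Then $\partial_i\rho=\sum_j\alpha_{ij}f_j$, where $\alpha_{ij}=\langle f_j,w_i\rangle-\langle f_i,w_j\rangle$ is antisymmetric. It follows that

$$\sum_i\|\partial_i\rho\|^2=\sum_{i,j}\alpha_{ij}\langle\rho,f_if_j\rangle=0.$$

*Positivity.* We have shown that $\Lambda(f_iw)=0$ for all $i$ and all bilinear $w$. So $\Lambda(w^2)$ depends only on the component of $w$ orthogonal to $\mathcal U$.

For $w=u^TMv$ orthogonal to $\mathcal U$, we have $\partial_j(w^2)=2(u^TMh_j)(g_j^TMv)$. Together with (S.3), this gives

$$\Lambda(w^2)\ge\|M\|_F^2-2\sum_j\|w_j\|\,\|Mh_j\|_2\|M^Tg_j\|_2\ge\Big(1-2\kappa\max_j\|w_j\|\Big)\|M\|_F^2.$$

The factor in parentheses tends to one in probability, which proves the lemma. ∎
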